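# GMRESR with LSQR-switch: Residual Histories and Worst-case Convergence

Claude

*Autonomous unpublished manuscript*

In 1994 Van der Vorst and Vuik proved that GMRESR cannot break down if a stagnating inner iteration is replaced by one LSQR step. We determine how fast the method converges when this switch is made whenever the relative inner residual is at least $s<1$. We assume exact arithmetic, and no truncation or restart. Let the condition number be at most $\kappa$, and write $q=(\kappa-1)/(\kappa+1)$ and $s=q^\gamma$. For every inner solver we prove that $\|r_k\|\le 2\mathrm e\,q^{k\omega(\gamma)}\|r_0\|$, with an explicit exponent $\omega(\gamma)$ that equals 1 precisely when $\gamma\ge\frac32+\sqrt2$. For each fixed $\gamma$ the exponent is optimal as $\kappa\to\infty$, already for $m\ge4$ inner GMRES steps. The proofs rest on a scalar description of the possible residual histories and switching patterns.

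KEY WORDS GMRESR; LSQR-switch; Unsymmetric linear systems; Worst-case convergence

## 1. Introduction

The GMRESR method [12] solves a nonsingular system $Ax=b$ by two nested iterations. An inner solver, usually $m$ steps of GMRES [9], supplies a search direction, and the outer iteration minimizes the residual over all directions found so far. If the inner solver stagnates, its result is replaced by the direction $A^Tr_k$ of one LSQR step [8]. By [12, Theorem 4.1], the resulting minimum residual method never breaks down.

That theorem gives no rate of convergence, and the rate in [12, Lemma 4.4] covers only matrices for which the switch is never used. In their last experiment Van der Vorst and Vuik switch as soon as the relative inner residual is at least $s$, and they observe that the value of $s$ matters greatly.

Let $\kappa$ bound the condition number, let $q=(\kappa-1)/(\kappa+1)$ be the worst-case convergence factor of LSQR, and write $s=q^\gamma$. For the untruncated method in exact arithmetic we prove the following results.

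1. For every inner solver and every $\gamma>0$, the residual after $k$ outer steps satisfies $\|r_k\|\le2\mathrm e\,q^{k\omega(\gamma)}\|r_0\|$, with $\omega$ given by (4.1). For $\gamma\ge\frac32+\sqrt2$ we have $\omega(\gamma)=1$, so the steps taken by the inner solver cost nothing in the worst-case rate (Theorem 4.1).
2. For fixed $\gamma$ and $m\ge4$ inner GMRES steps, the exponent is attained in the limit $\kappa\to\infty$. In particular, the constant $\frac32+\sqrt2$ cannot be lowered (Theorem 5.1).
3. For every $\kappa>1$ we find the worst-case factor per switch as a function of the progress made between switches. It is attained with inner GMRES for sufficiently large $m$ (Theorem 4.2).

We know of no earlier sharp rate for the LSQR-switch. Estimating each step separately gives the factor $\max\{s,(\kappa^2-1)/(\kappa^2+1)\}$, and hence a step count of order at least $\kappa^2$. One may also treat each run of consecutive switches like a deflated conjugate gradient process [10]. This loses a factor 2 per run, and yields the factor $q$ only for $s\le q/2$. Our condition allows $s\approx1-5.83/\kappa$ for large $\kappa$.

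The closest ideas come from convex optimization. Subspace methods going back to Nemirovski keep their accelerated bounds when arbitrary directions are added [2, 7]. A number of switches of order $\kappa\ln(1/\varepsilon)$ for a reduction by $\varepsilon$ is therefore to be expected, and we claim no novelty for this order. However, such arguments give no credit for the progress made by the added directions. Even if each switch is credited with the full factor $q$, adding the counts for the two kinds of steps gives only the exponent $\gamma/(1+\gamma)$. This is smaller than $\omega(\gamma)$ for every $\gamma$, and it never reaches 1. Our contribution is to determine how the two kinds of steps interact.

For the related FGMRES method, Güttel and Nyman have obtained a sharp bound [5] and an Elman-type bound [6]. Their geometric rates require all inner residuals to be small, whereas here the inner solver may fail at any step. Dereziński, Epperly and Meyer [1] show that general systems require $\Omega(\kappa\ln(1/\varepsilon))$ products with $A$ and $A^T$, and that no dimension-free bound is possible without $A^T$. Our description of residual histories is in the spirit of the prescribed GMRES curves of [4], but it includes the condition number and the switching pattern.

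Section 2 states the algorithm, and section 3 describes its residual histories. The convergence bounds are derived in section 4. Section 5 treats their sharpness and the choice of $s$.

## 2. GMRESR with a relaxed LSQR-switch

Throughout, $A\in\mathbb R^{n\times n}$ is nonsingular, norms are Euclidean, and arithmetic is exact. We fix $\kappa>1$ with $\operatorname{cond}(A)=\|A\|\|A^{-1}\|\le\kappa$, and put

$$K=\kappa^2,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \mu=\frac{K-1}{K+1}=\frac{2q}{1+q^2}.$$

The following scheme is that of [12, sections 3 and 6]. It does not use $\kappa$.

**GMRESR algorithm with threshold $s\in(0,1]$**

```
1. Start:    select x_0;  r_0 = b - A x_0;
2. Iterate:  for k = 0, 1, ... while r_k ≠ 0 do
                 u = result of the inner solver for A u = r_k;
                 if ||r_k - A u|| ≥ s ||r_k|| then u = A^T r_k;
                 c = A u;
                 for i = 0, ..., k-1 do
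                     α = c_i^T c;  c = c - α c_i;  u = u - α u_i;
                 c_k = c/||c||;  u_k = u/||c||;
                 x_{k+1} = x_k + (c_k^T r_k) u_k;
                 r_{k+1} = r_k - (c_k^T r_k) c_k;
```

Step $k$ is a *switch* if $u$ is replaced by $A^Tr_k$, and it is *accepted* otherwise. The inner solver is arbitrary and may change from step to step. We write GMRESR($m$) when it consists of $m$ GMRES steps with initial guess zero. In that case the inner solver makes $Au$ the orthogonal projection of $r_k$ onto $\operatorname{span}\{Ar_k,\dots,A^mr_k\}$. After termination we set $r_k=0$.

Let $H_k=\operatorname{span}\{c_0,\dots,c_{k-1}\}^\perp$. The first lemma is essentially [12, Theorem 4.1], together with the classical one-step estimates.

**Lemma 2.1.** *The algorithm does not break down, and $r_k$ is the orthogonal projection of $r_0$ onto $H_k$. If $r_k\ne0$, then $H_k$ is the direct sum of $\operatorname{span}\{r_k\}$ and $H_{k+1}$. In an accepted step $\|r_{k+1}\|<s\|r_k\|$. In a switch $\|r_{k+1}\|\le\mu\|r_k\|$, and*

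$$r_k^TAA^Tv=0\qquad\text{for all }v\in H_{k+1}.\tag{2.1}$$

**Proof** We use induction on $k$. Let $u$ be the vector selected by the test. Then $r_k^TAu>0$, because either $\|r_k-Au\|<\|r_k\|$ or $u=A^Tr_k$. Since $r_k\in H_k$, the orthogonalization does not change this inner product. Hence $c_k$ is defined, $r_k\notin H_{k+1}$, and $r_{k+1}$ is the orthogonal projection of $r_k$ onto $H_{k+1}$.

Furthermore $Au\perp H_{k+1}$. This gives (2.1), and also $\|r_{k+1}\|\le\|r_k-\alpha Au\|$ for every $\alpha$. Take $\alpha=1$ in an accepted step, and $\alpha=2/(\lambda_{\min}(AA^T)+\lambda_{\max}(AA^T))$ in a switch. ■

## 3. Residual histories

A *history* consists of numbers $\rho_0>\dots>\rho_N>0$ and a set $S\subset\{0,\dots,N-1\}$. A run of the algorithm with $r_N\ne0$ generates the history in which $\rho_k=\|r_k\|^2$ and $S$ is the set of switches.

**Definition 3.1.** *A history is admissible for $\kappa$ if there are positive nonincreasing sequences $P_0,\dots,P_N$ and $Q_0,\dots,Q_N$ such that*

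$$\frac{\rho_k}{P_k}+K\frac{\rho_k}{Q_k}\le K-1\qquad(0\le k\le N),\tag{3.1}$$

*and such that for every $k\in S$ we have $Q_{k+1}<\rho_k$ and*

$$\frac{Q_k}{Q_k-\rho_k}+\frac{Q_{k+1}}{\rho_k-Q_{k+1}}\le K\left(\frac{P_k}{\rho_k+P_k}-\frac{P_{k+1}}{\rho_k+P_{k+1}}\right).\tag{3.2}$$

Note that (3.1) implies $Q_k>\rho_k$. Apart from the boundary case $\operatorname{cond}(A)=\kappa$, these scalar inequalities express all that the condition number imposes on a history.

**Theorem 3.1.** *(a) If $\operatorname{cond}(A)<\kappa$, then every history generated by the algorithm, with any inner solver, is admissible for $\kappa$.*

*(b) Let a history be admissible for $\kappa$, with $\rho_{k+1}<s^2\rho_k$ for all steps $k\notin S$. Put $\sigma=\max_{k<N}\sqrt{\rho_{k+1}/\rho_k}$, and suppose that*

$$\kappa^{m-2}\ge\frac{1+\sigma}{1-\sigma}.\tag{3.3}$$

*Then GMRESR($m$) generates this history for some system with $\operatorname{cond}(A)\le\kappa$. If $S$ contains all steps, this holds for every $m\ge1$, without (3.3).*

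**Proof** (a) Let $B$ be a positive multiple of $AA^T$ with spectrum in $(1,K)$. The form

$$\langle v,w\rangle=v^T(I-B/\lambda)w$$

is negative definite for $\lambda=1$ and positive definite for $\lambda=K$. For either value define $y_k\in H_k$ by

$$\langle y_k,v\rangle=r_0^Tv=r_k^Tv\qquad(v\in H_k),$$

and put $z_k=r_k^Ty_k$. Let $P_k=-z_k$ for $\lambda=1$, and $Q_k=z_k$ for $\lambda=K$. Since

$$|z_k|=\max_{0\ne v\in H_k}\frac{(r_0^Tv)^2}{|\langle v,v\rangle|},$$

both sequences are positive and nonincreasing. Write $\rho=\rho_k$ and $d=r_k^TBr_k$. The choice $v=r_k$ gives $\rho^2/P_k\le d-\rho$ and $K\rho^2/Q_k\le K\rho-d$. Adding these yields (3.1).

Now let $k\in S$. By (2.1), both $y_k-y_{k+1}$ and $r_k-y_{k+1}$ lie in the $\langle\cdot,\cdot\rangle$-orthogonal complement of $H_{k+1}$ in $H_k$. This complement has dimension one, and $r_k\neq y_{k+1}$ because $r_k\notin H_{k+1}$. Hence

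$$y_k-y_{k+1}=\alpha(r_k-y_{k+1})$$

for some $\alpha$. Multiplication by $r_k^T$ gives $z_k-z_{k+1}=\alpha(\rho-z_{k+1})$. Multiplication by $r_k^TB$ gives $\alpha d=r_k^TBy_k$, and this equals $\lambda(z_k-\rho)$ since $\langle y_k,r_k\rangle=\rho$. Thus

$$d\,(z_k-z_{k+1})=\lambda(z_k-\rho)(\rho-z_{k+1}).\tag{3.4}$$

Take $\lambda=K$. As $Q_k>\rho$ and $Q_k\ge Q_{k+1}$, (3.4) excludes both $Q_{k+1}>\rho$ and $Q_{k+1}=\rho$. The two sides of (3.2) are

$$\frac{\rho(Q_k-Q_{k+1})}{(Q_k-\rho)(\rho-Q_{k+1})}\qquad\text{and}\qquad\frac{K\rho(P_k-P_{k+1})}{(\rho+P_k)(\rho+P_{k+1})}.$$

By (3.4), both equal $K\rho/d$.

(b) Let $V$ have the orthonormal basis $e_0,\dots,e_N$. With $\rho_{N+1}=0$, put

$$V_k=\operatorname{span}\{e_k,\dots,e_N\},\qquad r_k=\sum_{j=k}^N\sqrt{\rho_j-\rho_{j+1}}\;e_j.$$

*Step 1: a symmetric matrix.* On $V_k$ consider the quadratic forms

$$L_k(v)=\|v\|^2+\frac{(r_k^Tv)^2}{P_k},\qquad U_k(v)=K\|v\|^2-K\frac{(r_k^Tv)^2}{Q_k}.$$

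By (3.1),

$$(U_k-L_k)(v)\ge(K-1)\left(\|v\|^2-(r_k^Tv)^2/\rho_k\right).$$

So $U_k-L_k$ is positive semidefinite on $V_k$ and positive definite on $V_{k+1}$. Starting with $B_N=L_N$, we construct forms $B_k$ on $V_k$ that extend $B_{k+1}$ and satisfy $L_k\le B_k\le U_k$.

Suppose that $k\notin S$. On $V_{k+1}$ we have $L_k\le L_{k+1}\le B_{k+1}\le U_{k+1}\le U_k$. Let $\Pi$ be the $(U_k-L_k)$-orthogonal projection of $V_k$ onto $V_{k+1}$, and put

$$B_k(v)=L_k(v)+(B_{k+1}-L_k)(\Pi v).$$

This extends $B_{k+1}$, and $0\le(B_k-L_k)(v)\le(U_k-L_k)(\Pi v)\le(U_k-L_k)(v)$.

Suppose that $k\in S$, and write $\rho=\rho_k$. Define $d>0$ by setting the right-hand side of (3.2) equal to $K\rho/d$, and put

$$B_k(\alpha r_k+v)=\alpha^2d+B_{k+1}(v)\qquad(v\in V_{k+1}).$$

With $h=r_k^Tv$ and $\bar h=\alpha\rho+h$ we have $\|\alpha r_k+v\|^2=\|v\|^2+(\bar h^2-h^2)/\rho$. In view of $L_{k+1}\le B_{k+1}\le U_{k+1}$, it suffices to show that

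$$\bar h^2\Big(\frac1\rho+\frac1{P_k}\Big)\le\alpha^2d+h^2\Big(\frac1\rho+\frac1{P_{k+1}}\Big),$$

$$\frac{\alpha^2d}{K}\le\bar h^2\Big(\frac1\rho-\frac1{Q_k}\Big)+h^2\Big(\frac1{Q_{k+1}}-\frac1\rho\Big).$$

Both follow from $(a_1+a_2)^2/(w_1+w_2)\le a_1^2/w_1+a_2^2/w_2$ for positive weights $w_1,w_2$. For the first, use $\bar h=\alpha\rho+h$ with the weights $\rho^2/d$ and $\rho P_{k+1}/(\rho+P_{k+1})$, whose sum is $\rho P_k/(\rho+P_k)$. For the second, use $\alpha\rho=\bar h-h$ with the weights $\rho Q_k/(Q_k-\rho)$ and $\rho Q_{k+1}/(\rho-Q_{k+1})$, whose sum is at most $K\rho^2/d$ by (3.2).

The symmetric matrix $B$ of the form $B_0$ therefore satisfies

$$I\le B\le KI,\qquad Br_k\in\operatorname{span}\{e_0,\dots,e_k\}\quad(k\in S).\tag{3.5}$$

*Step 2: the inner directions.* Define $W$ by $We_k=r_k/\sqrt{\rho_k}$. The $(i,j)$ entry of $W^TW$ lies in $[0,\sigma^{|i-j|}]$. With $\sigma_k=\sqrt{\rho_{k+1}/\rho_k}$, so that $\sigma_N=0$, we also have

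$$W^{-1}e_k=\frac{e_k-\sigma_ke_{k+1}}{\sqrt{1-\sigma_k^2}}.$$

Hence $\|W\|^2$ and $\|W^{-1}\|^2$ are both at most $(1+\sigma)/(1-\sigma)$.

Enlarge $V$ to $\hat V$ by new orthonormal vectors $f_0,\dots,f_N$. Let $J$ be the permutation that interchanges $e_k$ and $f_k$ for each $k\in S$. Put

$$M=J\operatorname{diag}(W^{-1},I),\qquad\hat B=\operatorname{diag}(B,I).$$

Then $Mr_k$ is a positive multiple of $e_k$ for $k\notin S$, and of $f_k$ for $k\in S$. By (3.3) and (3.5), $\operatorname{cond}(\hat B^{-1/2}M)\le\kappa^{m-1}$. Scale $\hat B^{-1/2}M$ so that its smallest singular value is 1, and take the $(m-1)$th root of the positive factor in its polar decomposition. This writes the scaled matrix as a product $A_{m-1}\cdots A_1$ of matrices with singular values in $[1,\kappa]$. Put $A_m=\hat B^{1/2}$.

*Step 3: the system.* We use a cyclic shift to make the first $m-1$ inner steps ineffective; a similar device appears in [5, Theorem 4.2]. On $\hat V^m$ let

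$$A(v_1,\dots,v_m)=(A_mv_m,A_1v_1,\dots,A_{m-1}v_{m-1}).$$

The singular values of $A$ lie in $[1,\kappa]$. Identify $\hat V$ with the first block, and take $b=r_0$ and $x_0=0$. For $v\in\hat V$, the vectors $Av,\dots,A^{m-1}v$ are orthogonal to $\hat V$, the vector $A^mv$ is a positive multiple of $Mv$, and $AA^Tv=\hat Bv$.

Suppose that the algorithm has produced $c_j=\pm e_j$ for $j<k$, so that its residual is $r_k$. Inner GMRES then makes $Au$ the projection of $r_k$ onto $\operatorname{span}\{Mr_k\}$. If $k\notin S$, the inner residual is $r_{k+1}$, the step is accepted, and $c_k=e_k$. If $k\in S$, then $Au=0$ and the algorithm switches; (3.5) and Lemma 2.1 give $c_k=\pm e_k$. By induction the prescribed history is generated.

If all steps are switches, use $m+1$ blocks instead, with $A_1=\dots=A_m=I$ and $A_{m+1}=\hat B^{1/2}$. Then every inner iteration stagnates, and the same induction applies. ■

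The numbers $P_k$ and $Q_k$ in part (a) are resolvent values at the two ends of the spectral interval, as in the Gauss–Radau and Gauss–Lobatto constructions of [3]. The relation (3.4) survives here although the outer search space need not be a Krylov subspace.

## 4. Convergence properties of GMRESR

For $0\le\theta\le1$, $\zeta>0$ and $\gamma>0$ we define

$$g(\theta,\zeta)=\frac12\Big(\theta\zeta+\frac{1-\theta}{\zeta}\Big)+\sqrt{\theta(1-\theta)},\qquad
\omega(\gamma)=\max_{0\le\theta\le1}\ \inf_{\zeta>0}\ \frac{g(\theta,\zeta)}{1+\lfloor\zeta/(2\gamma)\rfloor}.\tag{4.1}$$

The maximum exists because an infimum of continuous functions is upper semicontinuous. We first collect the properties of this exponent.

**Lemma 4.1.** *The function $\omega$ is nondecreasing, and the maximum in (4.1) is attained at some $\theta\ge\frac12$. Furthermore,*

$$\frac{2\gamma}{1+\sqrt{1+4\gamma^2}}\le\omega(\gamma)\le\min\{1,\gamma\},\tag{4.2}$$

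*and $\omega(\gamma)=1$ if and only if $\gamma\ge\gamma_*:=\frac32+\sqrt2$.*

**Proof** Monotonicity is clear. Let $\theta<\frac12$. For $\zeta\ge1$ we have $g(1-\theta,\zeta)\ge g(\theta,\zeta)$. For $\zeta<1$ we have $g(1-\theta,\zeta)=g(\theta,1/\zeta)$, and the denominator in (4.1) at $\zeta$ is at most that at $1/\zeta$. So replacing $\theta$ by $1-\theta$ does not decrease the infimum.

The quotient in (4.1) tends to $\theta\gamma$ as $\zeta\to\infty$, and $\inf_\zeta g(\theta,\zeta)=2\sqrt{\theta(1-\theta)}$. This proves the upper bound. Let $t$ be the left-hand side of (4.2), so that $t/\gamma=1-t^2$. The lower bound follows from

$$g\Big(\frac1{1+t^2},\zeta\Big)-t\Big(1+\frac{\zeta}{2\gamma}\Big)=\frac{t^2(t\zeta-1)^2}{2\zeta(1+t^2)}\ge0.$$

The value $\omega(\gamma)=1$ requires $\theta=\frac12$. It therefore occurs if and only if

$$\frac{(\zeta+1)^2}{4\zeta}\ge1+\Big\lfloor\frac{\zeta}{2\gamma}\Big\rfloor\qquad\text{for all }\zeta>0.$$

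The choices $\zeta=1$ and $\zeta=2\gamma$ give $2\gamma>1$ and $(2\gamma+1)^2\ge16\gamma$, that is, $\gamma\ge\gamma_*$. Conversely, let $\gamma\ge\gamma_*$ and $j=\lfloor\zeta/(2\gamma)\rfloor$. The inequality is trivial for $j=0$. It holds for $j=1$ because its left-hand side increases for $\zeta\ge1$. For $j\ge2$ that side exceeds $\zeta/4+\frac12\ge\frac54j+\frac12\ge1+j$. ■

We come to the main result. It counts all outer steps, whatever the order of accepted steps and switches.

**Theorem 4.1.** *Let $\operatorname{cond}(A)\le\kappa$ and $s=q^\gamma$ with $\gamma>0$. For every inner solver, the algorithm of section 2 satisfies*

$$\|r_N\|\le2\mathrm e\,q^{N\omega(\gamma)}\|r_0\|\qquad(N\ge0).$$

*In particular, $\|r_N\|\le2\mathrm e\,q^N\|r_0\|$ whenever $s\le q^{3/2+\sqrt2}$.*

**Proof** We may assume that $r_N\ne0$. We may also assume that $\operatorname{cond}(A)<\kappa$. Indeed, for fixed $s$ an increase of $\kappa$ increases $\gamma$ and so does not decrease $\omega(\gamma)$; the boundary case follows by a limit from above. Write $\omega=\omega(\gamma)$ and $q=\mathrm e^{-2\eta}$. Then

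$$\kappa=\coth\eta,\qquad K-1=\frac1{\sinh^2\eta},\qquad s=\mathrm e^{-2\gamma\eta}.$$

An accepted step has a reduction factor below $s\le q^\omega$, which settles the case without switches. Otherwise let $k_1<\dots<k_\ell$ be the switches among the first $N$ steps. The last switch has a factor at most $\mu\le2q\le2q^\omega$. It thus remains to prove that

$$\Lambda:=\ln\frac{\|r_{k_1}\|}{\|r_{k_\ell}\|}\ge2\eta\omega\,(k_\ell-k_1)-1.\tag{4.3}$$

Take $P_k$ and $Q_k$ from Theorem 3.1(a), and put

$$\hat\rho_i=\rho_{k_i},\qquad\hat P_i=P_{k_i+1},\qquad\hat Q_i=Q_{k_i+1}.$$

In inequality (3.2) for $k=k_{i+1}$ we replace $P_k,Q_k$ by $\hat P_i,\hat Q_i$. Since these are at least as large, the inequality remains true. For $1\le i<\ell$ define

$$\xi_i=\frac1{2\eta}\ln\frac{\hat\rho_i}{\hat Q_i},\qquad\zeta_i=\frac1{2\eta}\ln\frac{\hat Q_i}{\hat\rho_{i+1}},\qquad j_i=k_{i+1}-k_i-1.$$

We have $\hat\rho_i>\hat Q_i>\rho_{k_i+1}\ge s^{-2j_i}\hat\rho_{i+1}$. Hence

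$$\xi_i>0,\qquad\zeta_i>2\gamma j_i,\qquad\eta\sum_{i<\ell}(\xi_i+\zeta_i)=\Lambda.\tag{4.4}$$

Now add the $\ell$ inequalities (3.2). For $i<\ell$, the two terms on the left that contain $\hat Q_i$ sum to

$$\frac{\hat Q_i}{\hat\rho_i-\hat Q_i}+\frac{\hat Q_i}{\hat Q_i-\hat\rho_{i+1}}=\frac{\coth\eta\xi_i+\coth\eta\zeta_i}{2}.$$

The two terms on the right that contain $\hat P_i$ sum to $K$ times

$$\frac{\hat P_i}{\hat\rho_{i+1}+\hat P_i}-\frac{\hat P_i}{\hat\rho_i+\hat P_i}\le\tanh\frac{\eta(\xi_i+\zeta_i)}2,$$

where the bound is the maximum over $\hat P_i$, attained at $(\hat\rho_i\hat\rho_{i+1})^{1/2}$. The remaining terms, from the first and last switches, sum to at least 1 on the left and at most $K$ on the right. Therefore

$$\sum_{i<\ell}\frac{\coth\eta\xi_i+\coth\eta\zeta_i}2\le K-1+K\sum_{i<\ell}\tanh\frac{\eta(\xi_i+\zeta_i)}2.\tag{4.5}$$

For $x>0$ the function $\tanh\eta x$ is concave. The function $\coth(\eta/x)$ is convex, since its derivative $\eta^{-1}(y/\sinh y)^2$, with $y=\eta/x$, increases with $x$. The tangents at $x=1$ give

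$$K\tanh\eta x\le\kappa+(K-1)\eta(x-1)\le\coth(\eta/x).$$

Insert these bounds in (4.5), with $x=(\xi_i+\zeta_i)/2$ on the right and $x=1/\xi_i$, $x=1/\zeta_i$ on the left. After cancellation we obtain

$$\eta\sum_{i<\ell}\Big(\frac1{\xi_i}+\frac1{\zeta_i}\Big)\le\Lambda+2.\tag{4.6}$$

Let $\theta\ge\frac12$ attain the maximum in (4.1). Add $\theta$ times the identity in (4.4) to $1-\theta$ times (4.6), and use $\theta\xi_i+(1-\theta)/\xi_i\ge2\sqrt{\theta(1-\theta)}$. Since $\lfloor\zeta_i/(2\gamma)\rfloor\ge j_i$, this gives

$$\Lambda+1\ge2\eta\sum_{i<\ell}g(\theta,\zeta_i)\ge2\eta\omega\sum_{i<\ell}(1+j_i)=2\eta\omega\,(k_\ell-k_1),$$

which is (4.3). ■

Theorem 4.1 uses only the progress that the threshold guarantees. If the actual progress between switches is used, the worst-case factor can be found exactly for every $\kappa$. Put $\tau_*=\sqrt{q/\mu}$ and

$$\varphi(\tau)=\begin{cases}\mu\tau\sqrt{\dfrac{1-\tau^2}{1-\mu^2\tau^2}},&0<\tau\le\tau_*,\\[2mm] q,&\tau_*\le\tau\le1.\end{cases}$$

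The derivative of $z(\mu-z)/(1-\mu z)$ has the sign of $\mu-2z+\mu z^2$. So on $(0,\mu]$ this function increases up to $z=q$, where its value is $q^2$, and then decreases. Consequently

$$\varphi(\tau)^2=\max_{0<z\le\mu\tau^2}\frac{z(\mu-z)}{1-\mu z}.\tag{4.7}$$

**Theorem 4.2.** *Let $0<s\le1$.*

*(a) Let $\operatorname{cond}(A)\le\kappa$, and let $k_1<\dots<k_\ell$, $\ell\ge2$, be successive switches in a run with any inner solver. Let $\tau$ be the geometric mean of the factors $\tau_i=\|r_{k_{i+1}}\|/\|r_{k_i+1}\|$, $1\le i<\ell$, achieved between them. Then*

$$\|r_{k_\ell+1}\|\le\kappa^2\varphi(\tau)^{\ell-1}\|r_{k_1}\|.$$

*(b) For every $\kappa>1$ and $0<\tau<s$ there is an $m_0$ with the following property. For all $m\ge m_0$ and $\ell\ge2$, some run of GMRESR($m$) with $\operatorname{cond}(A)\le\kappa$ has all $\tau_i=\tau$ and*

$$\|r_{k_\ell+1}\|=\tau^{-1}\varphi(\tau)^{\ell}\|r_{k_1}\|.$$

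**Proof** (a) We may assume that $r_{k_\ell+1}\ne0$ and, by continuity in $\kappa$, that $\operatorname{cond}(A)<\kappa$. In the variables $X=\rho_k/P_k$, $X'=P_{k+1}/\rho_k$, $Y=\rho_k/Q_k$ and $Y'=Q_{k+1}/\rho_k$, inequality (3.2) reads

$$F:=\frac{(1+X)(1+X')}{1-XX'}\Big(\frac1{1-Y}+\frac{Y'}{1-Y'}\Big)\le K,\tag{4.8}$$

where $XX'$, $Y$ and $Y'$ are less than 1. We keep the notation and the replacements of the previous proof. Then (4.8) holds for $2\le i\le\ell$ with

$$X_i=\hat\rho_i/\hat P_{i-1},\quad X_i'=\hat P_i/\hat\rho_i,\quad Y_i=\hat\rho_i/\hat Q_{i-1},\quad Y_i'=\hat Q_i/\hat\rho_i.$$

Moreover, (3.1) at index $k_{i-1}+1$ gives $X_i+KY_i\le(K-1)\tau_{i-1}^2$.

Both $F$ and $X+KY$ are power series with nonnegative coefficients. By Hölder's inequality, the geometric means $X,X',Y,Y'$ of the four sequences therefore satisfy (4.8) and $X+KY\le(K-1)\tau^2$.

Put $t=\min\{XX',YY'\}$. Lowering $X'$ to $t/X$ and $Y'$ to $t/Y$ preserves (4.8), which becomes

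$$(1+X)(1+t/X)\le K(1-Y)(1-t/Y),$$

or

$$X+KY+t\,(1/X+K/Y)\le(K-1)(1+t).$$

Let $z=(X+KY)/(K+1)$, so that $z\le\mu\tau^2$. By convexity $(1/X+K/Y)/(K+1)\ge1/z$. Thus $z+t/z\le\mu(1+t)$, and (4.7) gives $t\le\varphi(\tau)^2$.

The products telescope, so $t^{\ell-1}=\min\{\hat P_\ell/\hat P_1,\hat Q_\ell/\hat Q_1\}$. At the first switch, (4.8) gives $\hat P_1\le K\hat\rho_1$, and we also have $\hat Q_1<\hat\rho_1$. Finally, (3.1) gives $\rho_{k_\ell+1}\le K\min\{\hat P_\ell,\hat Q_\ell\}$. Hence $\rho_{k_\ell+1}\le K^2t^{\ell-1}\hat\rho_1$, which proves (a).

(b) Put $z=\min\{\mu\tau^2,q\}$, $z'=(\mu-z)/(1-\mu z)$ and $t=zz'=\varphi(\tau)^2$. Then $0<z'<\mu$ and $t<\tau^2$. Take $N=2\ell-1$, let $S$ consist of the even steps, and set

$$\rho_{2i}=t^i,\qquad\rho_{2i+1}=t^{i+1}/\tau^2,\qquad P_k=Q_k=t^{\lceil k/2\rceil}/z.$$

Condition (3.1) holds because $\rho_k/P_k\le z/\tau^2\le\mu$. At a switch we have $X=Y=z$ and $X'=Y'=z'$, so

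$$F=\frac{(1+z)(1+z')}{(1-z)(1-z')}=\frac{1+\mu}{1-\mu}=K.$$

The history is thus admissible. Since $\sigma=\max\{\tau,\sqrt t/\tau\}<1$ does not depend on $\ell$, Theorem 3.1(b) completes the proof. ■

So progress by a factor $\tau\ge\tau_*$ between switches can be lost completely, as the worst-case factor per switch remains $q$. Any greater progress improves that factor. As $\tau\to0$, the share $\varphi(\tau)/\tau$ contributed by the switches themselves tends to the steepest descent factor $\mu$.

## 5. Worst-case behavior

### 5.1. *Sharpness of the exponent*

Define the worst-case convergence factor of GMRESR($m$) by

$$R_m(\kappa,s)=\limsup_{N\to\infty}\Big(\sup\frac{\|r_N\|}{\|r_0\|}\Big)^{1/N}.$$

The supremum is over systems of all dimensions with $\operatorname{cond}(A)\le\kappa$ and $r_0\neq0$. We now show that no larger function of $\gamma$ can replace $\omega$ in Theorem 4.1.

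**Theorem 5.1.** *(a) If $m\ge1$, $\kappa>1$ and $0<s\le q^{\gamma_*}$, then $R_m(\kappa,s)=q$.*

*(b) For fixed $m\ge4$ and $\gamma>0$,*

$$\lim_{\kappa\to\infty}\frac{\ln R_m(\kappa,q^\gamma)}{\ln q}=\omega(\gamma).$$

*In particular, if $\gamma<\gamma_*$, then $R_m(\kappa,q^\gamma)>q$ for all sufficiently large $\kappa$.*

**Proof** Theorem 4.1 gives $R_m(\kappa,q^\gamma)\le q^{\omega(\gamma)}$, so only lower bounds are needed.

(a) Let all steps be switches, and take $\rho_k=q^{2k}$ and $P_k=Q_k=q^{2k-1}$. Then (3.1) reduces to $q\le\mu$, and both sides of (3.2) equal $\kappa$. Theorem 3.1(b) gives $R_m(\kappa,s)\ge q$. This is the classical worst-case rate of LSQR.

(b) Fix $\omega'>\omega(\gamma)$. We construct periodic histories that converge more slowly than $q^{N\omega'}$.

For every $\theta\in[0,1]$, one of the functions

$$\theta\mapsto g(\theta,\zeta)-\omega'\big(1+\lfloor\zeta/(2\gamma)\rfloor\big),\qquad\zeta>0,$$

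is negative. These functions are continuous and concave, and by compactness finitely many of them suffice. The minimax theorem [11] allows maximum and minimum to be interchanged for a continuous concave–convex function on a product of compact convex sets. Applied to $\theta$ and the weights of a convex combination, it shows that some such combination is negative on all of $[0,1]$. By continuity the weights may be taken rational. Allowing repetitions, we obtain $\zeta_1,\dots,\zeta_p$ such that

$$\max_\theta\sum_{i=1}^pg(\theta,\zeta_i)<\omega'T,\qquad\text{where}\quad j_i=\Big\lfloor\frac{\zeta_i}{2\gamma}\Big\rfloor,\quad T=\sum_{i=1}^p(1+j_i).$$

Let $a$ and $a'$ be the arithmetic means of the $\zeta_i$ and of the $1/\zeta_i$. Then $\frac2p\sum_ig(\theta,\zeta_i)$ is the quadratic form of $\begin{pmatrix}a&1\\1&a'\end{pmatrix}$ at the unit vector $(\sqrt\theta,\sqrt{1-\theta})$. The entries are positive, so its maximum is the largest eigenvalue $\lambda$. Put $\xi=\lambda-a>0$. Then $1/\xi=\lambda-a'$, and hence

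$$\sum_{i=1}^p(\xi+\zeta_i)=\sum_{i=1}^p\Big(\frac1\xi+\frac1{\zeta_i}\Big)=p\lambda<2\omega'T.\tag{5.1}$$

Choose $1<\beta'<\beta$ with $\beta p\lambda<2\omega'T$. None of these quantities depends on $\kappa$.

Extend $\zeta_i$ and $j_i$ periodically, and again write $q=\mathrm e^{-2\eta}$. Block $i$ of the history consists of $j_i$ accepted steps followed by one switch. For the steps $k$ in this block put $P_k=P^{(i)}$ and $Q_k=Q^{(i)}$, where $P^{(1)}=Q^{(1)}=1$ and

$$P^{(i+1)}=P^{(i)}\mathrm e^{-2\beta\eta(1/\xi+1/\zeta_i)},\qquad Q^{(i+1)}=Q^{(i)}\mathrm e^{-2\beta\eta(\xi+\zeta_i)}.$$

At the switch put $\rho_k=Q^{(i)}\mathrm e^{-2\beta\eta\zeta_i}$. The other $\rho_k$ in the block are determined by requiring $\rho_{k+1}=s^{2\beta'}\rho_k$ in each accepted step. Since $2\gamma j_i\le\zeta_i$, we have throughout the block

$$\rho_k/Q_k\le\mathrm e^{-2(\beta-\beta')\eta\zeta_i}.\tag{5.2}$$

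By (5.1), the ratios between $\rho_k$, $P_k$ and $Q_k$ have period $T$. So admissibility amounts to finitely many inequalities. As $\kappa\to\infty$, these ratios tend to 1 and $\kappa\eta\to1$. By (5.2), $K(1-\rho_k/Q_k)\to\infty$, while $1+\rho_k/P_k\to2$. Thus (3.1) holds for large $\kappa$. At the switch of block $i$ we have $Q_{k+1}=\mathrm e^{-2\beta\eta\xi}\rho_k<\rho_k$, and the left and right sides of (3.2) are asymptotic to

$$\frac{\kappa}{2\beta}\Big(\frac1\xi+\frac1{\zeta_i}\Big)\qquad\text{and}\qquad\frac{\beta\kappa}{2}\Big(\frac1\xi+\frac1{\zeta_i}\Big).$$

As $\beta>1$, (3.2) also holds for large $\kappa$.

In an accepted step $\rho_{k+1}<s^2\rho_k=\mathrm e^{-4\gamma\eta}\rho_k$, and in a switch $\rho_{k+1}<Q_{k+1}<\mathrm e^{-2\eta\xi}\rho_k$. Hence $(1+\sigma)/(1-\sigma)=O(\kappa)$, uniformly in the length of the history. Because $m\ge4$, (3.3) holds for large $\kappa$. By Theorem 3.1(b), GMRESR($m$) then generates every finite section of the history.

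Over one period of $T$ steps the residual norm is multiplied by $q^{\beta p\lambda/2}>q^{\omega'T}$. Therefore $R_m(\kappa,q^\gamma)\ge q^{\omega'}$ for all large $\kappa$. Since $\omega'>\omega(\gamma)$ was arbitrary, the limit follows. The last assertion follows from Lemma 4.1. ■

### 5.2. *The choice of s*

Put $\delta=\ln(1/s)$. Since $\ln(1/q)\ge2/\kappa$, we have $2\gamma\le\kappa\delta$. Theorem 4.1 and (4.2) then give explicit step counts.

**Corollary 5.1.** *Let $\operatorname{cond}(A)\le\kappa$, $0<s<1$ and $0<\varepsilon<1$. For every inner solver, $\|r_N\|\le\varepsilon\|r_0\|$ as soon as*

$$N\ge\frac{1+\sqrt{1+\kappa^2\delta^2}}{2\delta}\,\ln\frac{2\mathrm e}{\varepsilon}.$$

*If $s\le q^{\gamma_*}$, then $N\ge\frac\kappa2\ln(2\mathrm e/\varepsilon)$ suffices.*

An outer step of GMRESR($m$) uses $O(m)$ products with $A$ and at most one with $A^T$. For fixed $m$ and $s<1$, the total number of products thus has the order of the lower bound in [1]. We illustrate the results with three thresholds.

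The value $s=0.9$ performed best in [12, Table 10]. It satisfies $s\le q^{\gamma_*}$ for all $\kappa\ge56$. In that range the worst-case factor per outer step is exactly that of LSQR.

The value $s=q$ may look safe, since each accepted step then beats the LSQR factor. However, $\omega(1)=\frac58$. The upper bound follows from $\zeta=2$, as $\max_\theta g(\theta,2)=\frac54$. For the lower bound take $\theta=\frac45$. Then $g=(2\zeta+1)^2/(10\zeta)\ge\frac45$, and for $\zeta\ge2j$ with an integer $j\ge1$,

$$g-\tfrac58(1+j)\ge\frac{(7j-2)(j-1)}{40j}\ge0.$$

So for $m\ge4$ and $\kappa\to\infty$, the worst case needs $\frac85$ times as many outer steps per digit as LSQR.

For the original rule $s=1$, note that every history without switches is admissible: take $P_k=Q_k$ equal to a large constant. For $m\ge3$, Theorem 3.1(b) therefore gives

$$R_m(\kappa,1)\ge\frac{\kappa^{m-2}-1}{\kappa^{m-2}+1}.$$

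With $m\ge4$, a step count of order $\kappa$ is thus impossible unless the switch is relaxed.

## 6. Conclusions

With a threshold $s=q^\gamma<1$, the LSQR-switch gives untruncated GMRESR a convergence factor of at most $q^{\omega(\gamma)}$ per outer step, in exact arithmetic and for every inner solver. For $\gamma\ge\frac32+\sqrt2$ the worst-case factor of GMRESR($m$) is exactly $q$, for every $m$ and $\kappa$. For smaller $\gamma$ we have proved the exponent optimal as $\kappa\to\infty$ when $m\ge4$.

In the latter range we have not determined the exact factor at finite $\kappa$, nor the limit for $m\le3$. Truncation, restarts and rounding errors are not covered, since the proofs use orthogonality to all earlier directions.
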